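\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{maintheorem}[theorem]{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Excess}{\mathsf{ExcessErr}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\title{Optimal Reconstruction from Linear Queries\\ by Exchanging One Vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of locating a point of $\R^d$ using $T$ adaptive linear queries with adversarial error at most $\delta$. Filmus, Moran and Nesterova proved that the best achievable error tends to $\sqrt{2d/(d+1)}\,\delta$, and that for fixed $d\ge2$ it exceeds this limit by $2^{-2^{\Theta_d(T)}}\delta$. Their upper bound rests on a robust form of Jung's theorem, which they prove with the inverse function theorem, a compactness argument, and the Lie algebra of the Euclidean group.

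We give a short elementary proof. Its main step replaces one vertex of a simplex by a new point, observes that the sum of the vertices is nearly zero both before and after, and subtracts the two sums. All constants are explicit. The robust Jung theorem is not needed, and we recover it from the same argument with constants polynomial in $d$.
\end{abstract}

\section{Introduction}

This paper concerns the following question:
\begin{quote}
\emph{How quickly do noisy linear measurements pin down a point of $\R^d$?}
\end{quote}
The setting is the \emph{linear reconstruction game} of Filmus, Moran and Nesterova~\cite{FMN}. A point $x^*\in\R^d$ is hidden, a noise level $\delta>0$ is fixed, and the following is repeated $T$ times:
\begin{enumerate}
\item Knowing all earlier answers, the reconstructor picks a unit vector $v$.
\item The adversary picks any answer $r$ with $|r-\langle v,x^*\rangle|\le\delta$.
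\end{enumerate}
The reconstructor then names a point $\hat x$ and pays the Euclidean distance $\|\hat x-x^*\|$. The game is a continuous relative of the database reconstruction problem of Dinur and Nissim~\cite{DN}.

The central result of~\cite{FMN} is that the optimal error approaches its limit doubly exponentially fast. The strategy behind it is natural, but its analysis depends on a geometric stability theorem whose proof fills two appendices.

\begin{mdframed}
\begin{center}\textbf{Main Question}\end{center}
Can the doubly exponential rate be proved with only the tools used for Jung's theorem itself?
\end{mdframed}

We show that it can. Carath\'eodory's theorem and one expansion of squared distances suffice.

\section{Main results}

Write $\OPT_d(T,\delta)$ for the least error that a deterministic reconstructor can guarantee. We prove the three main theorems of~\cite{FMN} and keep their numbering. The new contribution is the proof of the second. The other two take a few lines each and are included for completeness.

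\begin{mdframed}[nobreak=true]
\begin{maintheorem}[The limit]\label{thm:limit}
For every $d\ge1$,
\[
\lim_{T\to\infty}\OPT_d(T,\delta)=\sqrt{\frac{2d}{d+1}}\,\delta .
\]
\end{maintheorem}
\end{mdframed}

Let $\Excess_d(T,\delta)$ be $\OPT_d(T,\delta)$ minus this limit.

\begin{mdframed}[nobreak=true]
\begin{maintheorem}[The rate]\label{thm:rate}
Let $d\ge2$, $q=\binom{d+1}{2}$ and $T_0=\bigl(72(d+1)^3\bigr)^d$. For every $T\ge T_0$,
\[
2^{-2^{T+3}}\,\delta\;\le\;\Excess_d(T,\delta)\;\le\;2^{-2^{\lfloor (T-T_0)/q\rfloor}}\,\delta .
\]
In particular, $\Excess_d(T,\delta)=2^{-2^{\Theta_d(T)}}\delta$ for $T\ge4T_0$.
\end{maintheorem}
\end{mdframed}

The last assertion holds because, for $T\ge 4T_0$, both top exponents lie between $T/(2q)$ and $2T$.

\begin{mdframed}[nobreak=true]
\begin{maintheorem}[Growing dimension]\label{thm:dim}
As $d\to\infty$, the quantity $\Excess_d(T(d),\delta)$ tends to $\infty$ if $T(d)=2^{o(d)}$, and to $0$ if $T(d)=2^{\omega(d)}$.
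\end{maintheorem}
\end{mdframed}

\paragraph{Comparison with prior work.}
The only earlier proof of the rate that we know is the one in~\cite{FMN}, and we keep its plan. The reconstructor queries a net of directions and then, repeatedly, the edges of a simplex. Each batch squares the error because all nearly extremal simplices in the feasible region lie close together.

The difficulty is in proving that they lie close together. In~\cite[Appendices A and B]{FMN}, each such simplex is first rounded to a regular one, by induction on the dimension and the inverse function theorem. Two regular simplices are then compared using a tight-frame identity, compactness in the space of simplices, the logarithm of a Euclidean motion, and a first-order expansion in the Lie algebra. Because of the compactness step, the number of initial queries is not explicit. We replace this whole chain by Lemmas~\ref{lem:weights}--\ref{lem:cluster}. Our upper bound uses no regular simplices and no rotations.

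Two of these lemmas are classical in substance. The identity behind Lemma~\ref{lem:weights} comes from the usual proof of Jung's theorem~\cite{Jung,DGK}. It is also used in~\cite[Appendix A]{FMN} to show that the barycentric weights are nearly equal, and hence that the edge lengths are. Sharp bounds on those lengths go back to Dekster~\cite{Dekster}. Lemma~\ref{lem:exchange} is the exchange step of linear programming and Chebyshev approximation; see~\cite{Cheney}. What appears to be new is their combination in Lemma~\ref{lem:cluster}.

For the lower bound, the idea of keeping a thickened regular simplex feasible by rotating it comes from Moran and Nesterova~\cite{MN} and was adapted to linear queries in~\cite{FMN}. We only shorten the choice of rotation. Our proofs of Main Theorems~\ref{thm:limit} and~\ref{thm:dim} are condensed versions of those in~\cite{FMN}. We do not treat the improper variant of the game.

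\paragraph{Organization.}
Section~\ref{sec:overview} explains the idea and Section~\ref{sec:model} fixes the definitions. Section~\ref{sec:proofs} proves the main theorems in full, and Section~\ref{sec:open} lists two questions. Appendix~\ref{app:jung} derives the robust Jung theorem of~\cite{FMN}; nothing else depends on it.

\section{Technical Overview}\label{sec:overview}

Throughout the paper we put
\[
n=d+1,\qquad J=\sqrt{\frac{d}{2(d+1)}},\qquad\text{so that}\qquad 2J^2=1-\frac1n\quad\text{and}\quad J\ge\frac12 .
\]
Jung's theorem says that a set of diameter $1$ fits in a ball of radius $J$.

\paragraph{The extremal case.}
Suppose that a compact set has diameter $1$, and that its smallest enclosing ball has radius exactly $J$ and center $0$. The origin is a convex combination of $n$ points $x_0,\dots,x_d$ at which the set touches the sphere. The proof of Jung's theorem shows that every weight in any such combination is at most $1/n$. So the weights are equal, and $x_0+\dots+x_d=0$.

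Now let $y$ be any point at which the set touches the sphere. We can exchange some $x_j$ for $y$ while keeping the origin in the convex hull. The new $n$ points also sum to zero, and therefore $y=x_j$.

\paragraph{The nearly extremal case.}
If the squared diameter is $1+\eps$, then the weights are $1/n+O_d(\eps)$ and both sums are $O_d(\eps)$. The same subtraction gives $\|y-x_j\|=O_d(\eps)$. This still works if $y$ is only within $O_d(\eps)$ of the sphere. By averaging, that covers the touching points of every subset of radius at least $J$.

\paragraph{The strategy.}
Take $\delta=1/2$. The reconstructor queries the directions $x_i-x_j$ given by the touching points of the current feasible region. As long as the radius stays at least $J$, all later touching points are within $O_d(\eps)$ of the $x_i$. So the difference of two of them has a component of length at most $1$ along a queried direction, and of length $O_d(\eps)$ orthogonal to it. By Pythagoras its squared length is at most $1+O_d(\eps^2)$.

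\section{Model and Definitions}\label{sec:model}

We write $B(c,R)$ for the closed ball with center $c$ and radius $R$, and $B(R)=B(0,R)$. The radius $\rad(S)$ of a set $S$ is that of its smallest enclosing ball, or $\infty$ if $S$ is unbounded. The \emph{width} of $S$ along a unit vector $v$ is $\sup_{y,y'\in S}\langle y-y',v\rangle$.

\begin{definition}[Feasible region]
After queries $v_1,\dots,v_t$ with answers $r_1,\dots,r_t$, the feasible region is
$\Phi_t=\{x\in\R^d: |\langle v_s,x\rangle-r_s|\le\delta\text{ for all }s\le t\}$.
\end{definition}

Against a deterministic reconstructor, the points of $\Phi_T$ are exactly the secrets that could have produced the transcript. The best output is thus the center of the smallest ball containing $\Phi_T$, and
\[
\OPT_d(T,\delta)=\inf_{\text{query strategies}}\ \ \sup_{\text{answers with }\Phi_T\ne\emptyset}\ \rad(\Phi_T).
\]
Extra queries can only shrink the region. Rescaling secrets, answers and outputs shows that $\OPT_d(T,\delta)=2\delta\,\OPT_d(T,\frac12)$. \textbf{From now on $\delta=\frac12$}, so the claimed limit is $J$.

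With this normalization, the feasible region has width at most $1$ along every queried direction. Conversely, if a feasible set has width at most $1$ along the next query, the adversary can keep it feasible by answering with the midpoint of its extreme projections.

\begin{definition}[Contact simplex]
A \emph{contact simplex} with center $c$ and radius $R$ is a list $X=(x_0,\dots,x_d)$ of points at distance $R$ from $c$, repetitions allowed, with $c\in\conv X$. Its \emph{ball} is $B(c,R)$. It is a contact simplex \emph{of} $S$ if its points lie in $S$ and its ball is the smallest ball enclosing $S$.
\end{definition}

It is standard that every nonempty compact set $S$ has a contact simplex. Indeed, let $B(c,R)$ be its smallest enclosing ball and let $P=\{p\in S:\|p-c\|=R\}$. If $c\notin\conv P$, some vector $u$ has $\langle p-c,u\rangle>1$ on $P$. For small $t>0$, moving the center to $c+tu$ lowers by at least $t$ the squared distance to every point satisfying this inequality. The other points of $S$ form a compact subset of the open ball. So a smaller ball would enclose $S$, a contradiction. Hence $c\in\conv P$, and Carath\'eodory's theorem selects $n$ points of $P$.

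\section{Proofs}\label{sec:proofs}

\subsection{Exchanging a vertex}

\begin{lemma}[Nearly equal weights]\label{lem:weights}
Let $\eps\ge0$, $\eta\in\R$ and $\theta=\eps+2\eta$. Let $0=\sum_{i=0}^d\lambda_iz_i$ be a convex combination of points satisfying $\|z_i-z_j\|^2\le1+\eps$ and $\|z_i\|^2\ge J^2-\eta$ for all $i,j$. Then
\[
\theta\ge0,\qquad \frac1n-d\theta\le\lambda_i\le\frac1n+\theta,\qquad
\Bigl\|\sum_i z_i\Bigr\|\le n^2\theta\,\max_i\|z_i\| .
\]
\end{lemma}

\begin{proof}
Since $\sum_j\lambda_jz_j=0$, for each $i$ we have
\begin{equation}\label{eq:identity}
\sum_{j\ne i}\lambda_j\|z_i-z_j\|^2=\|z_i\|^2+\sum_j\lambda_j\|z_j\|^2 .
\end{equation}
The left side is at most $1-\lambda_i+\eps$, and the right side is at least $1-\frac1n-2\eta$. Hence $\lambda_i\le m:=\frac1n+\theta$. As the weights sum to $1$, this gives $\theta\ge0$ and $\lambda_i\ge1-dm=\frac1n-d\theta$. Finally, $\sum_iz_i=\sum_i(1-\lambda_i/m)z_i$, where the coefficients are nonnegative and sum to $n\theta/m\le n^2\theta$.
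\end{proof}

Consider a contact simplex of radius $R$ and squared diameter at most $1+\eps$. Move its center to the origin and take $\eta=J^2-R^2$. Then $\theta\ge0$ is Jung's inequality in the form we need:
\begin{equation}\label{eq:jung}
R^2\le J^2+\eps/2,\qquad\text{and hence}\qquad R\le J+\eps/2 .
\end{equation}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $0\in\conv\{x_0,\dots,x_d\}\subset\R^d$ and $y\in\R^d$. Then some $x_j$ can be replaced by $y$ so that $0$ remains in the convex hull.
\end{lemma}

\begin{proof}
We may assume $y\neq0$. Take the largest $t\ge0$ for which $-ty$ is in the hull. This point lies on a supporting hyperplane. By Carath\'eodory's theorem in that hyperplane, it is a convex combination of at most $d$ of the $x_i$. Replace an unused point by $y$, and note that $0$ lies between $-ty$ and $y$.
\end{proof}

\begin{lemma}[Contact simplices cluster]\label{lem:cluster}
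Let $X$ and $Y$ be contact simplices of radius at least $J$, with $Y$ inside the ball of $X$. Suppose that $\diam(X\cup Y)^2\le1+\eps$, where $0\le\eps\le1/(2n^2)$. Then every point of $Y$ is within $6n^3\eps$ of a point of $X$.
\end{lemma}

\begin{proof}
Translate so that the ball of $X$ is $B(0,R)$. By~\eqref{eq:jung}, $R^2\le J^2+\eps/2\le1$.

We first show that $Y$ lies near the boundary of this ball. Let $Y$ have radius $R'$, and write its center as a convex combination $c=\sum_i\mu_iy_i$. Lemma~\ref{lem:weights}, applied to the points $y_i-c$ with $\eta=0$, gives $\mu_i\ge\frac1n-d\eps\ge\frac1{2n}$. Moreover,
\[
\sum_i\mu_i\bigl(R^2-\|y_i\|^2\bigr)=R^2-R'^2-\|c\|^2\le\eps/2 .
\]
All terms on the left are nonnegative, so $R^2-\|y_i\|^2\le n\eps$ for each $i$.

Thus every $z\in X\cup Y$ satisfies $J^2-n\eps\le\|z\|^2\le1$. By Lemma~\ref{lem:weights} with $\eta=n\eps$, any list of $n$ of these points whose convex hull contains $0$ has a sum of norm at most $n^2(2n+1)\eps\le3n^3\eps$. One such list is $X$. Given $y\in Y$, Lemma~\ref{lem:exchange} provides another, in which $y$ replaces some $x_j$. The two sums differ by $y-x_j$, so $\|y-x_j\|\le6n^3\eps$.
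\end{proof}

\subsection{Proof of Main Theorem~\ref{thm:limit}}

\begin{lemma}[Querying a net]\label{lem:net}
For $0<\eps\le1$, at most $(18/\eps)^{d/2}$ queries suffice to make the squared diameter of the feasible region at most $1+\eps$.
\end{lemma}

\begin{proof}
Put $\alpha=\sqrt{\eps/2}$ and query a maximal set of unit vectors with pairwise distances greater than $\alpha$. The balls of radius $\alpha/2$ around them are disjoint and lie in $B(3/2)$, so there are at most $(3/\alpha)^d=(18/\eps)^{d/2}$ queries. Let $y\ne y'$ be feasible. Some query $v$ is within $\alpha$ of $(y-y')/\|y-y'\|$, so $1\ge\langle y-y',v\rangle\ge(1-\alpha^2/2)\|y-y'\|$. Therefore $\|y-y'\|^2\le(1-\alpha^2)^{-1}\le1+\eps$.
\end{proof}

\paragraph{Upper bound.}
Apply Lemma~\ref{lem:net} with $\eps=18T^{-2/d}$, and then~\eqref{eq:jung} to a contact simplex of the feasible region. This gives
\begin{equation}\label{eq:net}
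\OPT_d(T,\tfrac12)\le J+9\,T^{-2/d}\qquad\text{for }T\ge18^{d/2}.
\end{equation}

\paragraph{Lower bound.}
Let $\Delta$ be a \emph{unit simplex}, that is, a set of $n$ points with pairwise distances $1$. Its points are at distance $J$ from their centroid, so their mean squared distance from any point is at least $J^2$. Thus every point is at distance at least $J$ from some vertex, and
\begin{equation}\label{eq:simplex}
\rad\bigl(\Delta+B(\alpha)\bigr)\ge J+\alpha\qquad\text{for all }\alpha\ge0 .
\end{equation}
Since $\Delta$ has width at most $1$ in every direction, the adversary can keep it feasible forever. Hence $\OPT_d(T,\frac12)\ge J$, which together with~\eqref{eq:net} proves the theorem. \qed

\subsection{Proof of Main Theorem~\ref{thm:rate}}

\subsubsection{Upper bound}

Put $K=144n^6$ and $\eps_k=2^{-2^k}/K$, so that $\eps_{k+1}=K\eps_k^2$ and $(18/\eps_0)^{d/2}=T_0$. Let $N=\lfloor(T-T_0)/q\rfloor$. The reconstructor plays as follows, using at most $T_0+Nq\le T$ queries.
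\begin{enumerate}
\item Use Lemma~\ref{lem:net} to reach a feasible region $F_0$ with $\diam(F_0)^2\le1+\eps_0$.
\item For $k=0,\dots,N-1$, choose a contact simplex $X_k$ of $F_k$. Query the direction of each segment joining two distinct points of $X_k$, and call the new feasible region $F_{k+1}$.
\end{enumerate}

Fix any complete play, and let $X_N$ be a contact simplex of $F_N$. We show that $\rad(F_N)\le J+\eps_N/2$. We may assume that $\rad(F_N)\ge J$. Since the regions are nested, every $X_k$ then has radius at least $J$. Set $S_k=X_k\cup X_{k+1}\cup\dots\cup X_N\subseteq F_k$. We claim that
\begin{equation}\label{eq:induction}
\diam(S_k)^2\le1+\eps_k\qquad\text{for }0\le k\le N .
\end{equation}

\paragraph{Induction base.} The case $k=0$ holds because $S_0\subseteq F_0$.

\paragraph{Induction step.}
Assume~\eqref{eq:induction} for some $k<N$, and let $y,y'\in S_{k+1}$. Each $X_\ell$ with $\ell>k$ lies in $F_k$, hence in the ball of $X_k$, and $X_k\cup X_\ell\subseteq S_k$. So Lemma~\ref{lem:cluster} gives $x,x'\in X_k$ with
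\[
y-y'=(x-x')+e,\qquad\|e\|\le12n^3\eps_k .
\]
If $x=x'$, then $\|y-y'\|=\|e\|$. Otherwise the direction of $x-x'$ was queried, and $y,y'\in F_{k+1}$. The component of $y-y'$ along this direction therefore has length at most $1$, and the orthogonal component has length at most $\|e\|$. In both cases
\[
\|y-y'\|^2\le1+\|e\|^2\le1+K\eps_k^2=1+\eps_{k+1}.
\]
This proves~\eqref{eq:induction}.

\medskip
Applying~\eqref{eq:jung} to $X_N$ now gives $\rad(F_N)\le J+\eps_N/2$. After rescaling, $\Excess_d(T,\delta)\le\eps_N\delta\le2^{-2^N}\delta$. \qed

\subsubsection{Lower bound}

\begin{lemma}[One move of the adversary]\label{lem:move}
Let $d\ge2$ and $0<\alpha\le1$. For every unit simplex $\Delta$ and unit vector $v$, there is a unit simplex $\Delta'$ such that $\Delta'+B(\alpha^2/64)$ lies in $\Delta+B(\alpha)$ and has width at most $1$ along $v$.
\end{lemma}

\begin{proof}
Put the origin at a vertex of $\Delta$, and let $E$ be the set of differences of distinct vertices. These are unit vectors. Any two of them have inner product at most $1/2$, so they are at least $1$ apart.

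There is a unit vector $w$ with $\|w-v\|\le\alpha/2$ and $\|w-e\|\ge\alpha/4$ for all $e\in E$. Indeed, if $w=v$ fails, then $\|v-e_0\|<\alpha/4$ for some $e_0\in E$. In that case take any unit $w$ with $\|w-v\|=\alpha/2$, which exists as $d\ge2$. Its distance from $e_0$ is between $\alpha/4$ and $3\alpha/4$, so its distance from the rest of $E$ is at least $1/4$.

Let $Q$ be the rotation in the plane of $v$ and $w$ that takes $w$ to $v$ (the identity if $w=v$), and put $\Delta'=Q\Delta$. Each vertex moves by at most $\|w-v\|\le\alpha/2$, which gives the inclusion. The width of $\Delta'$ along $v$ is
\[
\max_{e\in E}\langle Qe,v\rangle=\max_{e\in E}\langle e,w\rangle=1-\tfrac12\min_{e\in E}\|w-e\|^2\le1-\alpha^2/32 ,
\]
and adding $B(\alpha^2/64)$ increases it by $\alpha^2/32$.
\end{proof}

Put $\alpha_t=64\cdot2^{-6\cdot2^t}$, so that $\alpha_0=1$ and $\alpha_{t+1}=\alpha_t^2/64$. Starting from $\Phi_0=\R^d$, the adversary uses Lemma~\ref{lem:move} in each round to maintain a unit simplex $\Delta_t$ with $\Delta_t+B(\alpha_t)\subseteq\Phi_t$. By~\eqref{eq:simplex}, $\rad(\Phi_T)\ge J+\alpha_T$. After rescaling, $\Excess_d(T,\delta)\ge2\alpha_T\delta\ge2^{-2^{T+3}}\delta$. \qed

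\subsection{Proof of Main Theorem~\ref{thm:dim}}

If $T=2^{\omega(d)}$, then $T^{-2/d}\to0$ and~\eqref{eq:net} gives the claim.

Suppose that $T=2^{o(d)}$. Let the adversary always answer $0$, which determines the queries $v_1,\dots,v_T$. Put $s=\sqrt{2\ln(4T)}$ and let $\xi$ be uniform on $\{-1,1\}^d$. Hoeffding's inequality gives $\Pr(|\langle\xi,v_t\rangle|>s)\le2e^{-s^2/2}=1/(2T)$. So some $\xi$ has $|\langle\xi,v_t\rangle|\le s$ for all $t$, and both points $\pm\xi/(2s)$ are feasible. Hence $\rad(\Phi_T)\ge\sqrt d/(2s)\to\infty$, while $J<1$. \qed

\section{Open directions}\label{sec:open}

The explicit constants leave two gaps. First, the top exponents in Main Theorem~\ref{thm:rate} differ by a factor of about $\binom{d+1}{2}$. How many queries are needed, on average, to square the excess error? Second, our initial net has size $2^{O(d\log d)}$, while Main Theorem~\ref{thm:dim} forces only $2^{\Omega(d)}$ queries. Can the doubly exponential decay begin after $2^{O(d)}$ queries?

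\appendix

\section{Robust Jung Theorem}\label{app:jung}

Lemma~\ref{lem:cluster} also yields the geometric theorem of~\cite{FMN}, with explicit constants. As in that paper, a \emph{witness} for $S$ is a subset $W\subseteq S$ of $n=d+1$ points with $\rad(W)\ge J$.

\begin{theorem}
Let $d\ge1$ and $0\le\beta\le1/(75n^3)$. Let $S\subset\R^d$ be closed, with $\diam(S)\le1+\beta$ and $\rad(S)\ge J$. Then there is a unit simplex $\Delta$ whose Hausdorff distance from every witness for $S$ is at most $33n^3\beta$.
\end{theorem}

\begin{proof}
Put $\eps=3\beta\le1/(25n^3)$, so that $\diam(S)^2\le1+\eps$. Let $X$ be a contact simplex of $S$.

\medskip\noindent\textbf{Step 1: Edge lengths.}
This step follows~\cite[Appendix A]{FMN}. Let $(z_0,\dots,z_d)$ be any contact simplex with points in $S$ and radius $\rho\ge J$, and let $\lambda_i$ be convex weights for its center. By Lemma~\ref{lem:weights}, $\lambda_i\ge\frac1n-d\eps\ge\frac1{2n}$. By~\eqref{eq:identity},
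\[
\sum_{j\ne i}\lambda_j\bigl(1+\eps-\|z_i-z_j\|^2\bigr)=(1-\lambda_i)(1+\eps)-2\rho^2\le\frac1n+\eps-\lambda_i\le n\eps .
\]
The terms on the left are nonnegative, so
\begin{equation}\label{eq:edges}
\bigl|\,\|z_i-z_j\|^2-1\,\bigr|\le2n^2\eps\qquad\text{for }i\ne j .
\end{equation}
In particular, the $n$ points are more than $1/2$ apart.

\medskip\noindent\textbf{Step 2: Every witness is close to $X$.}
By Step~1, a contact simplex of a witness $W$ has $n$ distinct points, so it lists all of $W$. By Lemma~\ref{lem:cluster}, each point of $W$ is within $6n^3\eps<1/4$ of a point of $X$. Distinct points of $W$ receive distinct partners, since they are more than $1/2$ apart. This matching is therefore a bijection, and the Hausdorff distance between $W$ and $X$ is at most $6n^3\eps$.

\medskip\noindent\textbf{Step 3: $X$ is close to a unit simplex.}
Translate so that $x_0=0$, and let $A$ be the matrix with columns $x_1,\dots,x_d$. Let $G=\frac12(I+\mathbf 1\mathbf 1^\top)$ and $M=G^{1/2}\succeq I/\sqrt2$. By~\eqref{eq:edges} and polarization, the entries of $A^\top A-G$ are at most $3n^2\eps$ in absolute value, so its operator norm is at most $3n^3\eps$.

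Take a polar decomposition $A=UP$, with $U$ orthogonal and $P\succeq0$. The columns of $UM$ have Gram matrix $G$, so together with $0$ they form a unit simplex $\Delta$. If $u$ is a unit eigenvector of the symmetric matrix $P-M$ with eigenvalue $\sigma$, then
\[
u^\top(A^\top A-G)u=u^\top\bigl(P(P-M)+(P-M)M\bigr)u=\sigma\,u^\top(P+M)u .
\]
Hence $|\sigma|\le3\sqrt2\,n^3\eps$, and $\|A-UM\|=\|P-M\|\le5n^3\eps$. So corresponding points of $X$ and $\Delta$ are at most $5n^3\eps$ apart. Adding the bound from Step~2 gives $11n^3\eps=33n^3\beta$.
\end{proof}

\end{document}
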